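# Sharp prediction horizons for learned vector fields on tori with badly approximable frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long a learned tangent vector field can be trusted when all that is known is a regularity bound and its error $\epsilon$ in $L^2$ of the invariant measure. The usual guarantee grows exponentially in time. For a linear flow on the $d$-torus, $d\ge2$, with badly approximable frequencies and uniformly Lipschitz errors, we prove that the largest possible root-mean-square prediction error at time $T\ge1$ is, up to constants,
$$\min\{1,\ \epsilon T^{(d+1)/2},\ \epsilon^{2d/(d^2+1)}T\}.$$
The guaranteed horizon therefore has order $\epsilon^{-2d/(d^2+1)}$. For errors bounded in $C^s$, $1\le s\le d$, we determine the order of the largest error over initial conditions, and that of the root-mean-square error when $(d-3)s<d-1$. On these tori, a horizon of order $1/\epsilon$ holds for every initial condition exactly when $s\ge d$. Finally, consider $C^1$ flows without equilibria on closed surfaces, with an invariant density bounded above and below. There, Lipschitz errors give a root-mean-square bound $O(\epsilon T^{5/2})$, which is optimal uniformly over an analytic family of flows.

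## 1 Introduction

This paper concerns long-time prediction with a learned ODE on a manifold. Huang, He, Harlim & Li (2025) learn tangent vector fields with an operator-valued kernel and report accurate forecasts over many periods on limit cycles and tori. Their convergence theorem assumes that the estimate is Lipschitz, with constant $L$, and has error $\epsilon$ in $L^2(\mu)$. Here $\mu$ is an invariant measure whose density is bounded above and below. The contribution of $\epsilon$ to the root-mean-square (RMS) error is bounded in their Proposition D.1 by
$$C\,T\exp(LT)\,\epsilon. \tag{1}$$

This certifies predictions only up to a time of order $\log(1/\epsilon)$. On a quasi-periodic torus one might expect the error $\epsilon T$ instead, and this is correct if the learned field preserves $\mu$. But a tangent field need not preserve $\mu$. It can gather trajectories into a set of small measure and then push them the wrong way, at little cost in $L^2(\mu)$. The question is how much damage this can do.

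**Contribution.** For tori with badly approximable frequencies, we find the best possible replacement for (1) under the same hypotheses on a tangent estimate. The upper and lower bounds match in both $\epsilon$ and $T$, without logarithmic losses. The horizon is $\epsilon^{-4/5}$ on a two-torus and $\epsilon^{-3/5}$ on a three-torus. We also determine how additional smoothness lengthens the worst-case horizon. For flows without equilibria on closed surfaces, with invariant density as above, we replace $T\exp(LT)$ by $T^{5/2}$ without any arithmetic assumption. This exponent cannot be lowered uniformly over such flows.

The results concern the exact flow of the learned field. The lower bounds limit what the stated hypotheses can imply. They do not assert that a particular regression algorithm returns the extremal fields.

**Paper organization.** Section 2 defines the problem and states the main construction. Section 3 gives an example and the theorems. Section 4 reviews earlier work, Section 5 lists low-dimensional consequences, and Section 6 concludes. Two appendices contain the tools and the proofs.

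## 2 ADMISSIBLE VECTOR FIELDS

### 2.1 The model class

Let $M\subset\mathbb R^n$ be a smooth closed connected $d$-manifold. Let $f$ be a $C^1$ tangent field whose flow $\Phi_t$ preserves a probability measure $\mu$. For $s\ge1$, the $C^s$ norm controls the derivatives of order at most $\ell=\lceil s\rceil-1$ and the $(s-\ell)$-Hölder seminorm of those of order $\ell$. Thus $s=1$ is the Lipschitz case.

**Definition 2.1.** *Fix $s\ge1$ and $L>0$. A tangent field $g=f+e$ is admissible if $\|e\|_{L^2(\mu)}\le\epsilon$ and $\|e\|_{C^s}\le L$. With $\Phi^g_t$ its flow, set*
$$E_2(\epsilon,T)=\sup_g\big\|\operatorname{dist}(\Phi^g_T,\Phi_T)\big\|_{L^2(\mu)},\qquad E_\infty(\epsilon,T)=\sup_g\max_x\operatorname{dist}(\Phi^g_Tx,\Phi_Tx),$$
*where $g$ ranges over admissible fields. For a sufficiently small fixed tolerance $\eta>0$, the RMS horizon is $\inf\{T\ge1:E_2>\eta\}$. The worst-case horizon is defined in the same way with $E_\infty$.*

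Throughout, $0<\epsilon\le1$, $T\ge1$ and $m=d-1$. Constants in $\lesssim$ and $\asymp$ never depend on $\epsilon$ or $T$. On $\mathbb R^m$, $|\cdot|$ is the maximum norm, and $Q(y,r)$ is the open cube with centre $y$ and half-side $r$.

### 2.2 Funnels

Moving one trajectory a distance $r$ in time $\tau$ requires speed $r/\tau$. A bump of this height with bounded $C^s$ norm has width at least of order $(r/\tau)^{1/s}$. Its squared $L^2$ cost is therefore about $\tau(r/\tau)^{2+m/s}$. The following lemma moves a fixed fraction of a whole cube at the same cost.

**Lemma 2.1.** *Let $m\ge1$, $s\ge1$ and $(m-2)s<m$. There are $C,K_0$, depending only on $m,s$, with the following property. Let $K\ge K_0$, $0<r\le1$ and $\tau>0$ satisfy $\rho:=K(r/\tau)^{1/s}\le r/12$. Then there are $u\in C_c^\infty(Q(0,r)\times(0,\tau);\mathbb R^m)$ and a set $A\subset Q(0,r)$ of volume at least $(r/3)^m/2$ such that*
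$$\|u\|_{C^s}\le CK^{-s},\qquad \int|u|^2\le CK^m\tau(r/\tau)^{2+m/s}.$$
*Every solution of $dy/d\sigma=u(y,\sigma)$ with $y(0)\in A$ satisfies $|y(\tau)|\le\rho/2$ and $|y(\tau)-y(0)|\ge r/24$.*

We call $u$ a *funnel*. The proof is in Appendix B.1.

## 3 LONG-TIME PREDICTION ERROR

### 3.1 A motivating example

Take $f=(\alpha,1)$ on $\mathbb T^2$, with $\alpha$ the golden mean, and let $p/q$ be a convergent of $\alpha$. The closed line with direction $(p/q,1)$ has length of order $q$. The true flow drifts across it with velocity $w=\alpha-p/q$, where $|w|\asymp q^{-2}$.

A Lipschitz perturbation can cancel this drift on the line while vanishing outside a band of width $O(|w|)$. Its squared error is
$$\epsilon^2\asymp q|w|^3\asymp|w|^{5/2}.$$
The perturbed system thus has a periodic orbit whose frequency is wrong by $\epsilon^{4/5}\gg\epsilon$.

In higher dimensions a closed orbit is no longer a barrier, and a funnel is used to bring a fixed fraction of all trajectories to it.

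### 3.2 Sharp rates on quasi-periodic tori

A vector $\alpha\in\mathbb R^m$ is *badly approximable* if, for some $c_\alpha>0$,
$$\|k\alpha\|\ge c_\alpha k^{-1/m}\quad\text{for all integers }k\ge1, \tag{2}$$
where $\|\cdot\|$ is the distance to $\mathbb Z^m$. For $1\le s\le d$, define
$$\gamma=\frac{2sd}{2sd+(d-1)(d-s)},\qquad R=\min\Big\{1,\ T\max\big\{(\epsilon^2/T)^{\frac{s}{2s+m}},\ \epsilon^\gamma\big\}\Big\}.$$

**Theorem 3.1.** *Let $d\ge2$ and $f=(\alpha,1)$ on $\mathbb T^d$, with $\alpha$ badly approximable and $\mu$ the Lebesgue measure. Let $1\le s\le d$ and $L>0$. With constants depending only on $d,s,L,\alpha$,*
$$E_\infty(\epsilon,T)\asymp R, \tag{3}$$
$$E_2(\epsilon,T)\lesssim\min\{1,\epsilon T\}+R\,\min\{1,TR^{m}\}^{1/2}. \tag{4}$$
*The reverse inequality in (4) holds if $(d-3)s<d-1$. This includes $s=1$ in every dimension, and every $s\in[1,d]$ when $d\le3$. The lower bounds are realized by $C^\infty$ fields.*

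The proof is in Appendices B.2 and B.3. A smooth embedding changes $\epsilon$, $L$ and distances by bounded factors. The theorem therefore also applies to a torus in $\mathbb R^n$ whose flow is smoothly conjugate to this one.

**Corollary 3.1.** *For the flow in Theorem 3.1, the following hold.*

1. *If $s=1$, then $E_2\asymp\min\{1,\ \epsilon T^{(d+1)/2},\ \epsilon^{2d/(d^2+1)}T\}$.*
2. *If $1\le s\le d$, the worst-case horizon has order $\epsilon^{-\gamma}$ as $\epsilon\to0$. So does the RMS horizon when $(d-3)s<d-1$.*
3. *If $s\ge d$, then $E_2\asymp\min\{1,\epsilon T\}$, and both horizons have order $1/\epsilon$.*

In particular, the best coefficient of $\epsilon$ in (1) has order $T^{(d+1)/2}$. Some restriction is needed for the reverse inequality in (4), as the next result shows.

**Proposition 3.1.** *For the same flow and $s=2$, we have $E_2^2\lesssim\epsilon^2T^2+\epsilon^{1/2}T$. Consequently, (4) is not sharp when $s=2$ and $d\ge7$.*

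Both statements are proved in Appendix B.4.

### 3.3 A uniform rate on surfaces

In dimension two, a polynomial bound needs neither (2) nor a conjugacy to a linear flow.

**Theorem 3.2.** *Let $d=2$ and $s=1$. Suppose that $f$ is $C^1$ and nowhere zero, and that $\mu$ has a measurable density between two positive constants. Then*
$$E_2(\epsilon,T)\le C\min\{1,\epsilon T^{5/2}\}.$$
*The constant depends only on $M$, $L$, $\|f\|_{C^1}$, $\min|f|$ and the density bounds. For the analytic family*
$$f_\alpha(x)=\frac{(\alpha,1)}{2+\sin2\pi x_1},\qquad d\mu=\frac{2+\sin 2\pi x_1}{2}\,dx,\qquad 0\le\alpha\le1, \tag{5}$$
*on $\mathbb T^2$, we have $\sup_\alpha E_2(\epsilon,T)\asymp\min\{1,\epsilon T^{5/2}\}$.*

The proof is in Appendix B.5. The hypotheses force $M$ to be a torus or a Klein bottle. The extremal parameter depends on $T$: it has order $1/T$, so the flow has two separated time scales.

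## 4 Related Work

The closest result is the bound (1) of Huang et al. (2025). Similar Grönwall bounds, involving the Lipschitz constant of the estimate, are used for generative flows (Albergo & Vanden-Eijnden, 2023; Benton et al., 2024). On a linear torus, standard interpolation gives $\|e\|_\infty\lesssim\epsilon^{2s/(2s+d)}$ and hence a horizon of at least $\epsilon^{-2s/(2s+d)}$. Our exponent $\gamma$ is always larger. For $d=2$ and $s=1$, it replaces $1/2$ by the optimal $4/5$.

Other stability results use different information. Those of Crippa & De Lellis (2008) and Seis (2016) allow integral errors but depend on compressibility bounds. Linear and quadratic error growth for smooth perturbations of integrable systems is classical (Hairer et al., 2006). Recent long-time bounds for neural ODEs use stability of periodic orbits (Li & Matzakos, 2026) or uniform approximation of a conjugacy (He, 2026). Linear growth of shear in planar incompressible flows is known even for rough fields (Bonicatto & Marconi, 2021), and we use its elementary $C^1$ analogue.

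The threshold $s=d$ also occurs in the KAM theory of torus vector fields; see Paulusch (2026). That theory constructs conjugacies for small perturbations after a frequency correction, whereas we bound trajectory errors below the threshold as well. Perturbing near a rational approximation is a familiar source of counterexamples (Cheng & Wang, 2013; Galatolo & Sorrentino, 2020).

The funnel borrows two ideas. Compression makes transport cheap in $L^2$ (Michor & Mumford, 2005), and dyadic trees are efficient in branched transport (Xia, 2003). Our addition is to carry this out under a $C^s$ constraint, inside a recurrent autonomous flow, with matching upper bounds. To our knowledge, the rates in Theorems 3.1 and 3.2 are new.

## 5 LOW-DIMENSIONAL EXAMPLES

On the circle with $f=1$, an admissible error satisfies $\|e\|_\infty\le1/2$ for small $\epsilon$. Changing variables along an orbit gives $\int_0^T|e|\,dt\lesssim\epsilon T$, and constant errors show that the horizon is $1/\epsilon$. Together with Corollary 3.1, this gives Table 1.

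Table 1: Order of the RMS and worst-case horizons, with badly approximable frequencies when $d\ge2$.

| Manifold | $s=1$ | $s=2$ | $s=3$ |
|---|---|---|---|
| Circle | $\epsilon^{-1}$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ |
| Two-torus | $\epsilon^{-4/5}$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ |
| Three-torus | $\epsilon^{-3/5}$ | $\epsilon^{-6/7}$ | $\epsilon^{-1}$ |

The beating-wave and reaction-diffusion examples of Huang et al. lie on closed curves, and their cavity flow lies approximately on a two-torus. Their travelling wave has separated time scales, as in (5). These comparisons are only illustrative, since we have not verified our hypotheses for those systems.

## 6 CONCLUSIONS

On tori with badly approximable frequencies, the exponential factor in (1) can be replaced by an explicit power of time, but not by linear growth. For tangent Lipschitz estimates, the guaranteed horizon has exact order $\epsilon^{-2d/(d^2+1)}$. A $C^d$ bound on the error restores the horizon $1/\epsilon$. We have not determined the sharp RMS rate when $d\ge4$ and $(d-1)/(d-3)\le s<d$.

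## References

- M. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. *ICLR*, 2023.
- J. Benton, G. Deligiannidis and A. Doucet. Error bounds for flow matching methods. *TMLR*, 2024.
- P. Bonicatto and E. Marconi. Regularity estimates for the flow of BV autonomous divergence-free vector fields in $\mathbb R^2$. *Comm. PDE*, 2021.
- C.-Q. Cheng and L. Wang. Destruction of Lagrangian torus for positive definite Hamiltonian systems. *GAFA*, 2013.
- G. Crippa and C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.*, 2008.
- S. Galatolo and A. Sorrentino. Quantitative statistical stability and linear response for irrational rotations and diffeomorphisms of the circle. arXiv:2006.15937, 2020.
- E. Hairer, C. Lubich and G. Wanner. *Geometric Numerical Integration*. Springer, 2006.
- A. Q. He. Neural vector field transformations. arXiv:2610.29039, 2026.
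- D. Huang, H. He, J. Harlim and Y. Li. Learning vector fields of differential equations on manifolds with geometrically constrained operator-valued kernels. *ICLR*, 2025.
- Z. Li and N. M. Matzakos. Long-time trajectory approximation via SA-NODEs. arXiv:2608.10738, 2026.
- P. Michor and D. Mumford. Vanishing geodesic distance on spaces of submanifolds and diffeomorphisms. *Doc. Math.*, 2005.
- J. Paulusch. Linearization of vector fields on the $n$-torus of class $C^n$ with Dini continuous highest derivatives. arXiv:2611.36224, 2026.
- C. Seis. Optimal stability estimates for continuity equations. arXiv:1608.06115, 2016.
- Q. Xia. Optimal paths related to transport problems. *Commun. Contemp. Math.*, 2003.

## A TECHNICAL TOOLS

Fix a smooth $\chi:\mathbb R^m\to[0,1]$, compactly supported in $Q(0,1)$ and equal to one for $|y|\le1/2$.

Call a smooth function $v$ a *bump of size $a$* if, for some $0<\rho\le1$, it satisfies $|D^kv|\le a\rho^{s-k}$ for $0\le k\le\lceil s\rceil$. With $\ell=\lceil s\rceil-1$ and $\beta=s-\ell$, increments of $D^\ell v$ over distance $h$ are at most
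$$Ca\min\{\rho^\beta,\rho^{\beta-1}h\}\le Cah^\beta.$$
Thus $\|v\|_{C^s}\lesssim a$. The same bound holds for a locally finite sum of such bumps with disjoint supports, since at most two contribute to an increment.

Our main example is the *carrier*
$$u(y,\sigma)=\zeta'(\sigma)\,\chi\big((y-\zeta(\sigma))/\rho\big). \tag{6}$$
Suppose $|\zeta^{(k)}|\lesssim v\le1$ for $1\le k\le\lceil s\rceil+1$. Then $u$ is a bump of size $O(v\rho^{-s})$. It translates the cube $|y-\zeta(\sigma)|\le\rho/2$ rigidly.

**Lemma A.1.** *If $\|e\|_{C^s(\mathbb R^k)}\lesssim1$ and $0<\rho\le1$, then*
$$|e(z)|\lesssim\rho^s+\Big(\rho^{-k}\int_{Q(z,\rho)}|e|^2\Big)^{1/2}.$$

*Proof.* The Taylor polynomial of $e$ at $z$ differs from $e$ by $O(\rho^s)$ on the cube. By scaling and equivalence of norms on polynomials, its value at $z$ is bounded by a constant times its RMS value on the cube. ∎

Through charts, the same inequality holds for small geodesic balls in $M$. In the settings of both theorems, it gives $\|e\|_\infty\lesssim\epsilon^{2s/(2s+d)}$ for admissible errors.

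**Lemma A.2.** *Let $Y\ge0$ be bounded and measurable on a bounded cube $D\subset\mathbb R^m$, and let $\nu$ be a finite measure. Suppose that $Y(y)^{m+2}\le\Lambda\,\nu(Q(y,bY(y)))$ whenever $Y(y)>0$. Then $\int_DY^2\le4(10b)^m\Lambda\,\nu(\mathbb R^m)$.*

*Proof.* The Vitali covering lemma gives disjoint cubes $Q(y_i,bY_i)$, with $Y_i=Y(y_i)$, such that every cube in the family meets a selected cube of at least half its size. Every $y$ with $Y(y)>0$ therefore lies in some $Q(y_i,5bY_i)$ with $Y(y)\le2Y_i$. Hence $\int_DY^2\le4(10b)^m\sum_iY_i^{m+2}$. Apply the hypothesis and disjointness. ∎

## B PROOFS

### B.1 Proof of Lemma 2.1

Put $\theta=2-m+m/s>0$, and choose $a\in(0,1)$ with $a(1+m/s)<\theta$. With $c_a=(1-2^{-a})/2$, define
$$r_j=2^{-j}r,\qquad \tau_j=c_a2^{-aj}\tau,\qquad \rho_j=2^{-j(1-a)/s}\rho.$$
Then $\sum_{j\ge0}2\tau_j=\tau$ and
$$v_j:=r_j/\tau_j=\rho_j^s/(c_aK^s).$$
The ratio $\rho_j/r_j$ grows geometrically, by a factor between one and two. Let $J$ be the last index with $\rho_J\le r_J/3$, so that $\rho_J>r_J/6$. If $c_aK^s\ge1$, then $v_j\le1$ and $\tau_j\ge1$ for $j\le J$.

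At level $j$, divide $Q(0,r)$ into $2^{jm}$ cubes of half-side $r_j$. We run stages $j=J,J-1,\dots,0$ in succession. In each level-$j$ cube, with centre $c$, stage $j$ consists of two steps of duration $\tau_j$.

1. Let $\lambda$ decrease from $r_j/2$ to $\rho_j$, following a rescaled fixed smooth profile that is constant near its ends. Use the $2^m$ carriers (6) of width $\rho_j$ along the paths $c+\lambda\xi$, $\xi\in\{\pm1\}^m$. Their supports are disjoint because $\lambda\ge\rho_j$.
2. Use the field $-b(\sigma)(y-c)\chi((y-c)/(3\rho_j))$. Here $b\ge0$ is a rescaled fixed smooth profile, compactly supported in the step, with integral $\log3$.

Both steps are supported inside the level-$j$ cube. A point within $\rho_j/2$ of the centre of a child cube ends the first step within $3\rho_j/2$ of $c$. It ends the second within $\rho_j/2$ of $c$. Since $\rho_j\le\rho_{j-1}$, the next stage applies to it.

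Let $A_0$ consist of the points within $\rho_J/2$ of a level-$(J+1)$ centre. All these points end within $\rho/2\le r/24$ of zero, and
$$\operatorname{vol}A_0=(2^{J+1}\rho_J)^m\ge(r/3)^m.$$
Take $A=A_0\setminus Q(0,r/12)$. This removes volume at most $(r/6)^m\le(r/3)^m/2$, and every remaining point moves by at least $r/24$.

Every piece of stage $j$ is a bump of size $O(v_j\rho_j^{-s})=O(K^{-s})$, and all supports are disjoint. This proves the $C^s$ bound. The squared $L^2$ cost of stage $j$ is at most
$$C2^{jm}\tau_jv_j^2\rho_j^m\le CK^m\tau(r/\tau)^{2+m/s}\,2^{-j(\theta-a(1+m/s))}.$$
Summing the geometric series completes the proof. ∎

### B.2 Proof of Theorem 3.1: upper bounds

The bounds are trivial when $\epsilon$ is bounded below, so assume it is small. Put
$$R_0(T)=T(\epsilon^2/T)^{s/(2s+m)},\qquad T_*=\epsilon^{-\gamma m/d}.$$
Using $2/\gamma=2+m/s-m/d$, one checks that
$$T(R_0/T)^{2+m/s}=\epsilon^2,\qquad T^{1/m}R_0=(T/T_*)^\kappa,\qquad TR_0^{m+2}=\epsilon^2T^2(TR_0^{s-1})^{m/s}, \tag{7}$$
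where $\kappa=1/m+(s+m)/(2s+m)$. For $T\le T_*$, we have $R=R_0\le T^{-1/m}$. For $T\ge T_*$, we have $R=\min\{1,\epsilon^\gamma T\}$ and $TR^m\ge1$.

Lift all fields through the volume-preserving covering map
$$\pi(y,\sigma)=(y+\alpha\sigma,\sigma)\bmod\mathbb Z^d.$$
Then $f=(0,1)$, and norms change by bounded factors. We may assume that the lifted error satisfies $|e|\le1/2$. By (2),
$$\pi\text{ is injective on }Q(y,r)\times I\quad\text{if }|I|\le2T\text{ and }r\le\tfrac12c_\alpha(2T)^{-1/m}. \tag{8}$$
Indeed, two distinct points with the same image would give an integer $0<k\le2T$ with $\|k\alpha\|<2r$.

**The cost of one orbit.** Consider a $g$-orbit starting at $(y_0,\sigma_0)$. Let $Y=\int_0^{T'}|e|\,dt>0$ along it, for some $T'\le T$. During this time $|y-y_0|\le Y$ and $1/2\le\dot\sigma\le3/2$.

Apply Lemma A.1 on the $m$-dimensional slice through each point of the orbit, and integrate in time. If $\rho\le c_1(Y/T)^{1/s}$ with $c_1$ small, the term $CT\rho^s$ is at most $Y/2$. Cauchy–Schwarz and the substitution $t\mapsto\sigma$ then give
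$$\frac{\rho^mY^2}{T}\lesssim\int_{Q(y_0,Y+\rho)\times[\sigma_0,\sigma_0+2T]}|e|^2. \tag{9}$$

**All initial conditions.** Let $T\le T_*$, and suppose some orbit has $\int_0^T|e|\,dt\ge BR_0$, where $B\ge1$. Stop it when $Y=BR_0$. Take $\rho=c_2(R_0/T)^{1/s}$, with $c_2=\min\{c_1,c_\alpha/8\}$. Since $s\le d$,
$$\rho\le c_2T^{-d/(ms)}\le c_2T^{-1/m}.$$
By (7), the left side of (9) is $c_2^mB^2\epsilon^2$. If $\pi$ is injective on the box, the right side is $O(\epsilon^2)$. Fix $B$ large enough to make this impossible.

By (7) and (8), injectivity holds whenever $T\le T_1:=c_3T_*$, with $c_3$ small depending on $B$. For small $\epsilon$ we have $T_1\ge1$. Thus every orbit has $\int_0^T|e|\,dt\le BR_0(T)$ for $1\le T\le T_1$.

For larger $T$, cover $[0,T]$ by $\lceil T/T_1\rceil$ intervals of length $T_1$ and use $R_0(T_1)/T_1\asymp\epsilon^\gamma$. In all cases,
$$\int_0^T|e(\Phi_t^gx)|\,dt\lesssim\max\{R_0,\epsilon^\gamma T\}. \tag{10}$$
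Since $f$ is constant, this integral bounds the prediction error. This proves the upper bound in (3), and hence (4) for $T\ge T_*$.

**The RMS error.** Let $T\le T_*$ and fix $\sigma_0\in[0,1]$. For $y_0\in[0,1]^m$, let $Y(y_0)$ be the integral of $|e|$ along the lifted orbit up to time $T$. By (10), $Y\lesssim R_0\le1$. When $Y>0$, use (9) with
$$\rho=\min\{Y,c_1(Y/T)^{1/s}\}\gtrsim Y(1+TR_0^{s-1})^{-1/s}.$$
This yields
$$Y^{m+2}\lesssim T(1+TR_0^{s-1})^{m/s}\,\nu(Q(y_0,2Y)).$$
Here $\nu$ has density $\int_{\sigma_0}^{\sigma_0+2T}|e(y,\sigma)|^2d\sigma$ on a fixed bounded set containing all these cubes. Unit cubes are fundamental domains for $\pi$, so $\nu$ has mass $O(T\epsilon^2)$.

Apply Lemma A.2, integrate over $\sigma_0$, and use (7):
$$E_2^2\lesssim\epsilon^2T^2(1+TR_0^{s-1})^{m/s}\asymp\epsilon^2T^2+TR_0^{m+2}.$$
As $\epsilon T\le1$ in this range, this is (4). ∎

### B.3 Proof of Theorem 3.1: lower bounds

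A constant error of size $c\min\{\epsilon,1/T\}$ gives
$$E_\infty\ge E_2\gtrsim\min\{1,\epsilon T\}. \tag{11}$$
Fix $K$ large enough that the constructions below have $C^s$ norm at most $L$. Funnels are used only for the RMS bounds, where $(m-2)s<m$ is assumed. We distinguish $T\ge C_0T_*$ from $T\le C_0T_*$, with $C_0$ chosen in the first case.

**Long times: a periodic orbit.** If $s=d$, then $\gamma=1$ and (11) suffices. Let $s<d$, and put $N=B\max\{T_*,T^{m/d}\}$ for a new large constant $B$.

Let $q$ minimize $\|k\alpha\|$ over integers $1\le k\le N$, and write $\delta=\|q\alpha\|=|q\alpha-p|$ with $p\in\mathbb Z^m$. Dirichlet's theorem gives $\delta\lesssim N^{-1/m}$. Together with (2), this implies $q\asymp N$ and $\delta\asymp N^{-1/m}$. For $w=\alpha-p/q$, it follows that
$$|w|=\delta/q\asymp\delta^d\asymp B^{-d/m}\min\{\epsilon^\gamma,1/T\},\qquad q|w|^{2+m/s}\asymp|w|^{2/\gamma}, \tag{12}$$
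with constants independent of $B$.

Put $h=K|w|^{1/s}$. Since $s<d$, we can choose $B$ so that $h\le\delta/768$, $|w|T\le1/4$, and $q|w|^{2+m/s}$ is as small a multiple of $\epsilon^2$ as needed. Then choose $C_0$ so that $T\ge C_0T_*$ implies $T\ge2N\ge2q$.

For $0<k\le q/2$, minimality gives $\|kp/q\|\ge\delta-k|w|\ge\delta/2$. By symmetry, this holds for all $0<k<q$. Therefore
$$(z,\sigma)\mapsto(z+\sigma p/q,\sigma)$$
embeds the closed-up tube $Q(0,\delta/4)\times(\mathbb R/q\mathbb Z)$ in $\mathbb T^d$. In these coordinates $f=(w,1)$. Add the *trap*
$$e_1=(-w\chi(z/h),0).$$
This is a bump of size $O(K^{-s})$ with squared cost $O(q|w|^{2+m/s})$, so it is admissible. The curve $z=0$ is now an orbit, and its error at time $T$ is at least $|w|T\asymp R$. This proves (3) for long times.

**Long times: filling the trap.** The coordinate $y=z+w(q/8-\sigma)$ is constant along true orbits. In the coordinates $(y,\sigma)$, add $e_2=(u,0)$, where $u$ is a funnel with $r=\delta/64$ and $\tau=q/16$. Its width satisfies $\rho\le h\le r/12$, and its squared cost is again $O(q|w|^{2+m/s})$.

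On the box $|y|<r$, $|\sigma|\le q/16$, we have
$$3\delta/64\le|z|\le13\delta/64.$$
The box thus lies in the tube and misses the trap. In particular, $f+e_1+e_2$ is admissible.

Consider initial points with $y\in A$ and $-q/16<\sigma<0$. They have measure $\gtrsim q\delta^m\gtrsim1$. Each reaches $\sigma=q/16$ at some $y=\bar y$ with $|\bar y|\le h/2$. It then follows $\dot z=w(1-\chi(z/h))$, moving along a straight segment towards the rest point $z=\bar y$, which it cannot cross.

The orbit enters $Q(0,h)$ before $\sigma=q/8$, since otherwise it would keep velocity $w$ and reach $\bar y$ at that moment. By convexity it stays in $Q(0,h)$, and it never meets the funnel again.

These orbits remain in $|z|<\delta/4$. Their lifted error is $z(T)-z(0)-wT$. Because $\delta\le|w|T/2$, its norm lies between $\frac34|w|T$ and $\frac54|w|T<\frac12$. Hence $E_2\gtrsim|w|T\asymp R$. Together with (11), this reverses (4).

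**Short times.** Let $T\le C_0T_*$. Then $R\asymp R_0\lesssim T^{-1/m}$ and $\epsilon T\lesssim1$. The right side of (4) has order $\epsilon T+(TR_0^{m+2})^{1/2}$.

Put $r=cR_0$ and $\rho=K(2r/T)^{1/s}$. For small $c$, the inequality $s\le d$ and (8) show that $\pi$ embeds $Q(0,r+\rho)\times(-T,T)$.

Use a carrier of width $\rho$ that moves the origin a distance $r$ during $0<\sigma<T/2$. By (7), its squared cost is $O(T(r/T)^{2+m/s})$, which is at most $\epsilon^2$ for small $c$. Thus $E_\infty\gtrsim R$.

For the RMS bound, first suppose $\rho>r/12$. Then $TR_0^{s-1}\lesssim1$, so (7) gives $TR_0^{m+2}\lesssim\epsilon^2T^2$, and (11) suffices.

If $\rho\le r/12$, replace the carrier by a funnel with $\tau=T/2$. Its cost has the same order. All initial points in $A\times(-T/2,0)$ pass through the funnel by time $T$ and remain in the embedded box. They have measure $\gtrsim Tr^m$ and error at least $r/24$. Hence $E_2^2\gtrsim TR_0^{m+2}$. Combining this with (11) finishes the proof. ∎

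### B.4 Proofs of Corollary 3.1 and Proposition 3.1

For $s=1$, (7) gives $TR_0^{m+2}=\epsilon^2T^{d+1}$. The functions $\epsilon T^{(d+1)/2}$ and $\epsilon^\gamma T$ cross at $T_*$, which proves part 1.

Part 2 follows from Theorem 3.1 and $R\le\max\{T_*^{-1/m},\epsilon^\gamma T\}$, since $T_*\to\infty$.

For $s=d$ and $T\le T_*$, (7) gives $TR_0^{m+2}\le\epsilon^2T^2$. For $T\ge T_*$, we have $R=\min\{1,\epsilon T\}$. A $C^s$ bound with $s>d$ implies a $C^d$ bound, and (11) holds for every $s$. This proves part 3.

For the proposition, integration by parts gives $\|\nabla e\|_2^2\le\|e\|_2\|\Delta e\|_2\lesssim\epsilon$. Define
$$G_t=\Big\{x:\int_0^t|\operatorname{div}e|(\Phi_{t'}^gx)\,dt'\le1\Big\}.$$
On $G_t$ the Jacobian of $\Phi_t^g$ is at least $1/3$. Thus $\int_{G_t}\psi\circ\Phi_t^g\le3\int\psi$ for every $\psi\ge0$.

Take $\psi=|\operatorname{div}e|$ and integrate over $t\in[0,T]$. Each $x\notin G_T$ contributes one, so $\mu(G_T^c)\lesssim T\epsilon^{1/2}$. Taking $\psi=|e|^2$ and using Cauchy–Schwarz bounds the integral of the squared prediction error over $G_T$ by $3\epsilon^2T^2$. This proves the estimate.

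For $s=2$ and $d\ge7$, we have $\gamma<1/2$. At $T=\epsilon^{-\gamma}$, the estimate gives $E_2\to0$, whereas the right side of (4) is at least one. ∎

### B.5 Proof of Theorem 3.2

**Upper bound.** We may assume that $\epsilon$ is small enough that $|g|\ge\frac12\min|f|$.

The density bounds and invariance imply that the Jacobian of $\Phi_t$ is bounded above and below, uniformly in $t$. Let $f^\perp$ be a local unit tangent field orthogonal to $f$, continued along orbits. Then
$$D\Phi_tf=f,\qquad D\Phi_tf^\perp=a_tf^\perp+b_tf,\qquad |a_t|\asymp1,$$
with the right sides evaluated at the image point. The chain rule gives $b_{t+h}=b_t+a_t\,(b_h\circ\Phi_t)$. Therefore $|b_t|\lesssim1+|t|$.

Let $\zeta$ be an integral curve of $f^\perp$, and set $F(y,\sigma)=\Phi_\sigma(\zeta(y))$. For some $a\le1/2$ depending only on the stated data, $F$ is injective on $(-2a,2a)\times(-a,a)$. A bounded number of sets of the form $F((-a,a)^2)$ cover $M$, so it suffices to treat initial points in one of them.

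On $U=(-2a,2a)\times(-T-1,T+1)$, the map $F$ is a local diffeomorphism with Jacobian of order one. If $v=DF(\xi,\xi')$, then
$$|\xi|\lesssim|v|,\qquad|\xi'|\lesssim T|v|,\qquad|v|\lesssim T|\xi|+|\xi'|. \tag{13}$$
Let $\nu$ have density $\int_{-T-1}^{T+1}|e\circ F|^2\,d\sigma$ on $(-2a,2a)$. Since $F$ is injective on each horizontal strip of height $2a$, the mass of $\nu$ is $O(T\epsilon^2)$.

Follow the $g$-orbit $x(t)$ from $F(y_0,\sigma_0)$, where $|y_0|,|\sigma_0|<a$. Fix a small $c>0$. Stop at the first time $T'$ when $\int_0^{T'}|e|\,dt=c/T$, or at $T'=T$ if there is no earlier such time. Call the stopped integral $Y$. By (13), the orbit lifts to $U$ on $[0,T']$, with
$$|y(t)-y_0|\lesssim Y,\qquad|\sigma(t)-\sigma_0-t|\lesssim TY\le c.$$
The prediction error at time $T$ is $O(TY)$. This follows from (13) if $T'=T$, and from boundedness of $M$ otherwise.

Suppose $Y>0$, and put $\rho=c'Y/T$ with $c'$ small. Lemma A.1 and Cauchy–Schwarz give
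$$Y^2\lesssim T\rho^{-2}\int_0^{T'}\int_{B(x(t),\rho)}|e|^2\,d\mathrm{Vol}\,dt. \tag{14}$$
Lifting radial geodesics and using (13) shows that $B(x(t),\rho)$ is the image under $F$ of
$$U_t=\{(y,\sigma)\in U:\ |y-y_0|<C_1Y,\ |\sigma-\sigma_0-t|<C_1c,\ F(y,\sigma)\in B(x(t),\rho)\},$$
where $C_1$ is independent of $c$.

If $U_t$ meets $U_{t'}$, then $|t-t'|\le2C_1c$ and $|x(t)-x(t')|\le2\rho$. Since $g$ is Lipschitz and bounded away from zero, small $c$ ensures $|x(t)-x(t')|\gtrsim|t-t'|$. Each point of $U$ therefore belongs to $U_t$ for a set of times of measure $O(\rho)$. Now (14) yields
$$Y^3\lesssim T^2\nu(Q(y_0,C_1Y)).$$
For each $\sigma_0$, Lemma A.2 gives $\int Y^2dy_0\lesssim T^3\epsilon^2$. Multiplying by $T^2$ and integrating over $\sigma_0$ proves the upper bound. Its constant is uniform over the family (5).

**Lower bound.** For bounded $T$, take $\alpha=0$ and $e=(0,c\epsilon)$. For large $T$, write $\varphi(x_1)=2+\sin2\pi x_1$ and set
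$$\alpha=\frac1{16T},\qquad\tau=\frac T{1000},\qquad r=c\min\{(\epsilon T)^{2/3},T^{-1}\},\qquad c\le\frac1{32}.$$
The map $(y,\sigma)\mapsto(y+\alpha\sigma,\sigma)$ embeds $(-r,r)\times(-T,T)$ in $\mathbb T^2$. On this box $|x_1|<1/8$, so $4\le\varphi'\le7$.

Let $u$ be the funnel with parameters $r,\tau$ and $m=s=1$, which exists for large $T$. Put $g=(\alpha+u,1)/\varphi$. The squared error is $O(r^3/T^2)$, so $g$ is admissible for large $K$ and small $c$. Its orbits satisfy $dy/d\sigma=u$ and $dt/d\sigma=\varphi$.

Start at $(y_0,\sigma_0)\in A\times(-\tau,0)$. Let $\sigma_f$ and $\sigma_g$ be the values of $\sigma$ at time $T$ under the two flows. Both lie in $[T/3-\tau,T)$. Equating the elapsed times gives $|I|/3\le|\sigma_g-\sigma_f|\le|I|$, where
$$I=\int_0^{\sigma_f}\big[\varphi(y(\sigma)+\alpha\sigma)-\varphi(y_0+\alpha\sigma)\big]\,d\sigma.$$
The integrand has modulus at most $14r$. For $\sigma\ge\tau$, it has constant sign and modulus at least $r/6$. Consequently,
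$$\frac{rT}{25}\le\frac r6\Big(\frac T3-2\tau\Big)-14r\tau\le|I|\le14rT<\frac12.$$
The prediction error on the torus is thus $\gtrsim rT$ on a set of measure $\gtrsim rT$. Hence
$$E_2\gtrsim(rT)^{3/2}\asymp\min\{1,\epsilon T^{5/2}\}.\qquad∎$$
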